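# Gaussian and heavy-tailed priors when the likelihood chooses the variance: a risk identity and exact maxisets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Autin, Picard and Rivoirard showed that a Gaussian slab whose variance is inflated by hand has the same maxiset as a heavy-tailed slab. We ask what becomes of this tie when the weight and the scale are fitted by marginal likelihood at each wavelet level.

We first prove a risk identity for normal means. Let the prior be fitted by maximum likelihood in a dilation-invariant family of polylogarithmic entropy, however misspecified. The quadratic risk of the posterior mean, integrated over the signal strength, then equals the Kullback–Leibler distance to the family, up to a factor $1+o(1)$ and a polylogarithmic term.

For such families of normal scale mixtures, we deduce the exact $L_2$ maxiset of the levelwise posterior mean in white noise, at the rates $\epsilon^{4s/(1+2s)}$ and $(\epsilon\sqrt{\log(1/\epsilon)})^{4s/(1+2s)}$. Polynomial tails give the largest of these maxisets. The slab $\exp(-|x|^\alpha)$, $0<\alpha\le2$, attains it if and only if $\alpha<2/(1+2s)$. The Gaussian slab is therefore strictly outperformed for every $s$, and the Laplace slab exactly when $s\ge1/2$. At the second rate, the fitted Gaussian slab still strictly outperforms the hand-tuned one.

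*Key words:* maxiset, empirical Bayes, marginal likelihood, misspecification, wavelets.

## 1 Introduction

Bayesian wavelet estimators are commonly built from independent priors

$$\beta_{jk}\sim(1-\pi_j)\,\delta(0)+\pi_j\,\tau_j^{-1}\gamma(\cdot/\tau_j),\tag{1}$$

where $\delta(0)$ is the point mass at zero and the density $\gamma$ is called the slab. [Autin et al., 2006] compared slabs through their maxisets, the sets of functions estimated at a prescribed rate. With hyperparameters chosen as functions of the noise level, heavy-tailed slabs and Gaussian slabs of large variance both have the maxiset of hard thresholding.

A remark in that paper mentions that the hyperparameters could instead be estimated. This is the method of [Clyde and George, 2000], and [Xing et al., 2021] fit a whole normal scale mixture at each level. Our question is the following. *When the likelihood chooses the variance, does a Gaussian slab still do as well as a heavy-tailed one?*

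Answering it requires upper and lower risk bounds at every signal, for a prior fitted in a misspecified family. The closest earlier results are these.

- [Johnstone and Silverman, 2004, 2005] fit the weight and obtain minimax rates for slabs with exponential or heavier tails. They show that lighter tails fail when the scale is fixed. They also propose fitting the Laplace scale, but their theorems keep it fixed.
- [Zhang, 2005] and [Jiang and Zhang, 2009] obtain sharp results for unrestricted priors, where misspecification does not arise.
- [Szabó et al., 2013] study the fitted scale of a Gaussian prior, and [Rousseau and Szabó, 2017] relate empirical Bayes contraction rates to prior small-ball probabilities.
- Under misspecification the fitted prior targets a Kullback–Leibler projection (see [Lee and Deb, 2026]). This projection need not minimize the quadratic risk [Xie et al., 2012].

Theorem 1 shows that the Kullback–Leibler distance nevertheless governs the quadratic risk. It equals the risk accumulated over noise levels, with leading constant one. For normal scale mixtures it also bounds the risk at a single noise level, up to a constant. For a *fixed* prior, the accumulated identity is the mismatched estimation formula of [Verdú, 2010]; see also [Brown et al., 2008]. The new point is that it survives refitting the prior at each noise level.

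This yields exact maxisets (Theorems 2 and 3) and a negative answer to our question (Theorem 4). To our knowledge, no exact maxiset was known for a prior (1) fitted by likelihood. We treat the posterior mean only, with known noise level.

Section 2 describes the rules and Section 3 the functional spaces. Section 4 proves the risk identity. Section 5 computes the maxisets and Section 6 compares them. The Appendix gives the maximal risks over Besov balls.

## 2 Model and empirical Bayes rules

We observe the white noise model in a periodized orthonormal wavelet basis:

$$y_{jk}=\beta_{jk}+\epsilon Z_{jk},\qquad j\ge-1,\quad 1\le k\le N_j=\max(1,2^j).$$

The $Z_{jk}$ are independent $\mathcal N(0,1)$ variables and $0<\epsilon\le1/e$. We identify $f\in L_2([0,1])$ with its coefficients, write $\beta_j=(\beta_{jk})_k$, and denote the Euclidean norm by $|\cdot|$. The positive constants $c,C$ may change from line to line.

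### 2.1 Families of priors

For a probability $G$ on $\mathbb R$ and $Z\sim\mathcal N(0,1)$, put

$$F_G(y)=\int e^{-(y-u)^2/2}G(du),\qquad \ell_G=-\log F_G,\qquad K_G(x)=\mathbb E\,\ell_G(x+Z)-\tfrac12 .$$

Thus $K_G(x)$ is the Kullback–Leibler divergence of $\mathcal N(x,1)$ from $G*\mathcal N(0,1)$. At unit noise level, the posterior mean is $\mu_G(y)=y-\ell_G'(y)$ and the posterior variance is $\mu_G'(y)$.

**Definition 1.** A nonempty family $\mathcal G$ of priors is *regular* if:

- **(G1)** it is invariant under the dilations $u\mapsto au$, $a>0$;
- **(G2)** for all $N$ and $y\in\mathbb R^N$, the function $G\mapsto\sum_i\ell_G(y_i)$ attains its minimum on $\mathcal G$;
- **(G3)** for some $A$ and all $0<\xi\le1/2$, the set $\{F_G:G\in\mathcal G\}$ contains a $\xi$-net of size at most $\exp(A\log^3(1/\xi))$ for the norm $\|F\|_{C^2}=\max_{q\le2}\|F^{(q)}\|_\infty$.

Let $\mathcal M$ be the family of all mixtures of the laws $\mathcal N(0,\tau^2)$, $\tau\ge0$. For a slab $\gamma$, let $\mathcal G(\gamma)$ be the family (1) with $0\le\pi\le1$ and $\tau>0$. We single out the following cases.

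- For $0<\alpha\le2$, $\mathcal G_\alpha=\mathcal G(\gamma)$ with $\gamma(x)\propto e^{-|x|^\alpha}$. Since $x\mapsto\exp(-x^{\alpha/2})$ is completely monotone, $\mathcal G_\alpha\subset\mathcal M$.
- $\mathcal G_0=\mathcal G(\gamma)$, where $\gamma$ is any fixed normal scale mixture density with $\gamma(x)\ge c(1+|x|)^{-\nu}$ for some $\nu$. The Student and quasi-Cauchy densities are examples.

**Lemma 1.** *Every subfamily of $\mathcal M$ satisfies (G3) with an absolute constant $A$. The families $\mathcal M$ and $\mathcal G_\alpha$, $0\le\alpha\le2$, are regular. So is $\mathcal G(\gamma)$ for any bounded density $\gamma$ with a finite absolute moment of some positive order.*

**Proof.** We use moment matching, as in [Ghosal and van der Vaart, 2001]; see [Han et al., 2026] for related bounds on scale mixtures. For $G\in\mathcal M$, the function $F_G$ is a mixture over $x\ge0$ of

$$k_x(y)=\exp(-x/2-e^{-x}y^2/2).$$

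For complex $x$ with $\Re x\ge-1$ and $|\Im x|\le1$, we have $\|k_x\|_{C^2}\le Ce^{-\Re x/2}$.

Let $J=\lceil C\log(1/\xi)\rceil$. Discard $x\ge J$, and on each interval $[l,l+1)$ with $l<J$ keep the first $J$ Taylor terms of $k_x$ at $l+1/2$. By Cauchy's estimates, $F_G$ is within $\xi/4$ of a combination, with coefficients in $[-1,1]$, of $J^2$ fixed functions of bounded norm. Discretizing the coefficients gives a $\xi/2$-cover of size $(CJ^2/\xi)^{J^2}$. This proves (G3) for any subfamily.

Write $F_\tau$ for the function $F$ of the slab of scale $\tau$. If $\gamma$ is bounded and has a moment of order $\kappa\in(0,1]$, then

$$\|F_\tau-F_{\tau'}\|_{C^2}\le C|\tau-\tau'|^\kappa,\qquad \|F_\tau\|_{C^2}\le C/\tau,$$

which again gives (G3).

Condition (G1) is clear. On $\mathcal G(\gamma)$ the likelihood extends continuously to $(\pi,\tau)\in[0,1]\times[0,\infty]$. At $\tau\in\{0,\infty\}$ it does not exceed its value at $\pi=0$, so (G2) holds. For $\mathcal M$, maximize over mixing laws of $x\in[0,\infty]$, with $k_\infty=0$. A maximizer has no mass at $\infty$, since moving that mass to $0$ would increase the likelihood. ∎

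**Lemma 2.** *For every prior $G$:*

*(a) $(\ell_G')^2+\mu_G'\le2\ell_G$. Hence $\sqrt{2\ell_G}$ is 1-Lipschitz and $\ell_G(x+z)\le2\ell_G(x)+z^2$.*

*(b) $\ell_G/2-1\le K_G\le\ell_G$.*

*For $G\in\mathcal M$, with an absolute constant $c$:*

*(c) $F_G$ is even and nonincreasing on $\mathbb R_+$, $\ell_G(y)\ge\log|y|$, and $y\ell_G'(y)\le2\ell_G(y)$.*

*(d) $K_G(x)\ge c\min(x^2,1)$, and $K_G(x)\ge c(1+\ell_G(x))$ for $|x|\ge1$.*

**Proof.** The left side of (a) is $\mathbb E[(u-y)^2\mid y]$, while $\mathbb E[e^{(u-y)^2/2}\mid y]=e^{\ell_G(y)}$. So (a) is Jensen's inequality, as in [Jiang and Zhang, 2009]. The lower bound in (b) follows from (a), and the upper bound from $\ell_G''\le1$.

For (c), $F_G$ is a mixture of the functions $\sqrt v\,e^{-vy^2/2}\le1/|y|$. In particular $\ell_G$ is a nonnegative concave function of $y^2$.

For (d), Pinsker's inequality applied to a half-line gives $K_G(x)\ge2(\Phi(|x|)-1/2)^2$, where $\Phi$ is the normal distribution function. Combine this with (b). ∎

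### 2.2 The fitted rules

Let $\mathcal G$ be regular and $Y=\theta+Z\in\mathbb R^N$, with $\theta$ deterministic and $Z$ standard normal. Let $\hat G$ minimize $\sum_i\ell_G(Y_i)$ over $\mathcal G$, and set

$$\hat\theta_i(Y)=\mu_{\hat G}(Y_i),\qquad R_{\mathcal G}(\theta)=\mathbb E|\hat\theta-\theta|^2,\qquad D_{\mathcal G}(\theta)=\inf_{G\in\mathcal G}\sum_iK_G(\theta_i).$$

We shall see that $\hat\theta$ does not depend on the choice of minimizer, outside a null set. We drop the index $\mathcal G$ when no confusion can arise. Note that

$$0\le D(\theta)\le|\theta|^2/2,\qquad D(a\theta)\le D(\theta)\quad(0<a\le1).\tag{2}$$

The upper bound $|\theta|^2/2$ follows from Lemma 2(b) by dilating a prior towards $\delta(0)$. The last inequality follows from (G1) and data processing for $Y\mapsto aY+\sqrt{1-a^2}\,Z'$, with $Z'$ an independent copy of $Z$.

To treat two rates together, fix $m\in\{0,1\}$ and put

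$$t_\epsilon=\epsilon\log^{m/2}(1/\epsilon),\qquad 2^{j_\epsilon}\le t_\epsilon^{-2}<2^{j_\epsilon+1}.$$

The wavelet estimator $\hat f^{\mathcal G}_\epsilon$ has coefficients $\epsilon\,\hat\theta(y_j/\epsilon)$ for $j<j_\epsilon$, and $0$ for $j\ge j_\epsilon$. For $m=1$, this is the truncation used by [Autin et al., 2006].

## 3 Maxisets and functional spaces

Fix $s>0$ and let $r=2/(1+2s)$, so that $t_\epsilon^{2-r}=t_\epsilon^{4s/(1+2s)}$. The maxiset of the rule is

$$MS(\mathcal G)=\Big\{f\in L_2:\ \sup_{0<\epsilon\le1/e}t_\epsilon^{r-2}\,\mathbb E\|\hat f_\epsilon^{\mathcal G}-f\|_2^2<\infty\Big\}.$$

Put $b_\epsilon=\epsilon^{-2}t_\epsilon^{2-r}=\epsilon^{-r}\log^{m(1-r/2)}(1/\epsilon)$, and extend it by $b_\epsilon=\epsilon^{-r}$ for $\epsilon>1/e$. Then

$$b_{x\epsilon}\le x^{-r}b_\epsilon\qquad(x\ge1,\ \epsilon>0).\tag{3}$$

### 3.1 Besov and weak Besov spaces

The ball $B^s_{p,\infty}(Q)$ is defined by $\sup_j2^{j(s+1/2-1/p)}\|\beta_j\|_{\ell_p}\le Q$. We abbreviate $B=B_{2,\infty}^{s/(1+2s)}$. Then

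$$f\in B\iff\sum_{j\ge j_\epsilon}|\beta_j|^2=O(t_\epsilon^{2-r}).\tag{4}$$

The weak Besov space $W_r$ consists of the $f$ such that

$$\sup_{\lambda>0}\lambda^{r-2}\sum_{j,k}\min(\beta_{jk}^2,\lambda^2)<\infty.$$

For $m=1$, the space $B\cap W_r$ is the maxiset of hard thresholding (see [Cohen et al., 2001]). It is also the maxiset of the heavy-tailed and large variance rules in Theorems 2 and 3 of [Autin et al., 2006].

### 3.2 Power mean spaces

For $\theta\in\mathbb R^N$, let $\theta_{(1)}\ge\dots\ge\theta_{(N)}$ be the ordered absolute values. Let $M_{\alpha,k}$ be the power mean of order $\alpha$ of $1+\theta_{(1)},\dots,1+\theta_{(k)}$:

$$M_{\alpha,k}=\Big(\frac1k\sum_{i\le k}(1+\theta_{(i)})^\alpha\Big)^{1/\alpha}\quad(\alpha>0),\qquad M_{0,k}=\prod_{i\le k}(1+\theta_{(i)})^{1/k}.$$

**Definition 2.** For $0\le\alpha\le2$, let

$$\mathcal C_\alpha(\theta)=\min_{0\le k\le N}\Big\{\sum_{i>k}\theta_{(i)}^2+k\log\frac{eN}{k}+k\log M_{\alpha,k}\Big\},$$

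where the last two terms vanish for $k=0$. The space $V_\alpha$ consists of the $f\in L_2$ such that

$$\sup_{0<\epsilon\le1/e}b_\epsilon^{-1}\sum_j\mathcal C_\alpha(\beta_j/\epsilon)<\infty .$$

Since $\mathcal C_\alpha(\theta)\le|\theta|^2$, the supremum may equally be taken over all $\epsilon>0$. The function $\mathcal C_\alpha$ increases with $\alpha$, so $V_\alpha$ decreases.

The first two terms of $\mathcal C_\alpha$ form the model selection criterion of [Birgé and Massart, 2001]; see [Autin et al., 2010] for maxisets of model selection. The third term will carry the dependence on the slab.

For $\alpha>0$ we have $\log M\le M^\alpha/\alpha$. Choosing $k=k_1:=\#\{i:|\theta_i|>1\}$, and then $k=N$, gives

$$\mathcal C_\alpha(\theta)\le k_1\log\frac{eN}{k_1}+C\sum_i\min(\theta_i^2,|\theta_i|^\alpha),\qquad \mathcal C_\alpha(\theta)\le N\log(eM_{\alpha,N}).\tag{5}$$

## 4 A risk identity for marginal likelihood rules

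**Theorem 1.** *Let $\mathcal G$ be regular, $\theta\in\mathbb R^N$ and $n\ge\max(3,N,|\theta|)$. The constants below depend only on $A$.*

*(i) We have*

$$\Big|\int_{1/n}^1R(a\theta)\,\frac{da}a-D(\theta)\Big|\le C\,\frac{D(\theta)}{\log n}+C\log^{33}n .$$

*(ii) If moreover $\mathcal G\subset\mathcal M$, then $R(\theta)\le C\,D(\theta)+C\log^{32}n$.*

**Remark 1.** Multiplying $\theta$ by $a$ amounts to dividing the noise level by $a$. For a fixed prior $G$ of finite variance, dilated along with $\theta$, the corresponding integral over $(0,1)$ is $\sum_iK_G(\theta_i)$ [Verdú, 2010]. So (i) says that the fitted rule accumulates, to first order, the same risk as the best fixed prior of the family. This is analogous to a regret bound for "follow the leader" [Kalai and Vempala, 2005].

**Remark 2.** Inequality (ii) cannot be reversed. For the family of centred normal laws, $R(\theta)\le4N$, whereas $D(\theta)=\frac N2\log(1+|\theta|^2/N)$. The powers of $\log n$ are not optimized, as they do not affect maxisets.

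The proof of Theorem 1 rests on a uniform deviation bound. Put $g_{G,i}(z)=\ell_G(\theta_i+z)-z^2/2$ and $\mathcal Ag=g''-zg'$. Then $g_{G,i}'(z)=\theta_i-\mu_G(\theta_i+z)$, so $g_{G,i}$ is concave. Moreover

$$\mathbb E\,g_{G,i}(Z_i)=K_G(\theta_i),\qquad\mathbb E\,e^{-g_{G,i}(Z_i)}=1,\qquad\mathbb E\,\mathcal Ag_{G,i}(Z_i)=0,$$

the last by integration by parts. Define

$$\mathcal K(G)=\sum_iK_G(\theta_i),\qquad U(G)=\sum_ig_{G,i}(Z_i),\qquad S(G)=\sum_i\mathcal Ag_{G,i}(Z_i).$$

**Proposition 1.** *Assume (G3). Let $n\ge N$ exceed a large enough constant, and put $L=40\log n$. With probability at least $1-n^{-10}$, every $G\in\mathcal G$ satisfies*

$$U(G)\ge(1-CL^{-2})\mathcal K(G)-CL^{32},\qquad S(G)\le CL^{-2}\mathcal K(G)+CL^{32}.\tag{6}$$

**Proof of Proposition 1.** Put $T=L^5$ and $h=T^{-1/2}$.

*Step 1: variances.* Fix $G$ and $i$ with $\ell_G(\theta_i)\le T+1$, and write $g=g_{G,i}$ and $K=K_G(\theta_i)$. By Lemma 2(a),

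$$|g(z)|+|\mathcal Ag(z)|\le C(T+z^2).$$

Restricting to $\{|Z_i|\le\sqrt L\}$ therefore changes the means of $g(Z_i)$ and $\mathcal Ag(Z_i)$ by at most $1/n$.

For $|z|\le3\sqrt L$ we have $g(z)\le\ell_G(\theta_i+z)\le3T$. The function $e^{-x}-1+x$ is nonnegative, and it is at least $x^2/(CT)$ for $x\le3T$. Its mean at $x=g(Z_i)$ is $K$. Hence

$$\mathbb E\big[g(Z_i)^2;\ |Z_i|\le3\sqrt L\big]\le CTK.\tag{7}$$

We now bound the derivatives of $g$ by its values. Concavity gives

$$|g'(z)|\le h^{-1}\sum_{q=-1}^1|g(z+qh)|.$$

Let $|z|\le\sqrt L$ and $y=\theta_i+z$, and let $u,u'$ be independent draws from the posterior at $y$. Then

$$\mu_G'(y+t)=\frac{\mathbb E\big[\frac12(u-u')^2e^{t(u+u'-2y)}\big]}{\exp\{t^2+2\ell_G(y)-2\ell_G(y+t)\}} .$$

For $|t|\le h$ the denominator is at most $C$, because $|\ell_G'|\le\sqrt{6T}$ on $[y-h,y+h]$. Since $\cosh\ge1$, it follows that

$$\mu_G'(y+t)+\mu_G'(y-t)\ge c\,\mu_G'(y).$$

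Integrating over $0\le t\le h$ gives $|g''(z)|\le Ch^{-1}|g'(z+h)-g'(z-h)|$. Consequently

$$|\mathcal Ag(z)|\le CT\sum_{q=-2}^2|g(z+qh)|\qquad(|z|\le\sqrt L).$$

On this range, a shift by at most $2h$ changes the normal density by a bounded factor. So (7) implies

$$\mathbb E\big[\mathcal Ag(Z_i)^2;\ |Z_i|\le\sqrt L\big]\le CT^3K.\tag{8}$$

*Step 2: a net.* Take a net as in (G3) with $\xi=e^{-10T}$. The logarithm of its size is at most $CT^3$. For $G_0$ in the net, put

$$I=\{i:\ell_{G_0}(\theta_i)\le T\},\qquad\mathcal K_I=\sum_{i\in I}K_{G_0}(\theta_i).$$

Apply Bernstein's inequality to the two sums over $I$, with terms restricted to $|Z_i|\le\sqrt L$. The terms are bounded by $CT$, and (7) and (8) bound their variances. Take a union bound over the net, and intersect with the event $\{\max_i|Z_i|\le\sqrt L\}$. We obtain an event of probability at least $1-n^{-10}$ on which, for every $G_0$ in the net,

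$$\Big|\sum_{I}g_{G_0,i}(Z_i)-\mathcal K_I\Big|+\Big|\sum_I\mathcal Ag_{G_0,i}(Z_i)\Big|\le C\sqrt{T^6\mathcal K_I}+CT^4\le L^{-2}\mathcal K_I+CL^{32}.\tag{9}$$

*Step 3: an arbitrary prior.* Work on this event. Let $G\in\mathcal G$, choose $G_0$ in the net within distance $\xi$, and let $I$ be the set attached to $G_0$.

Suppose $i\in I$ and $|z|\le\sqrt L$. Then $F_{G_0}(\theta_i+z)\ge e^{-3T}$, and both $F_G$ and $F_{G_0}$ have $C^2$ norm at most 1. So $\ell_G-\ell_{G_0}$ and its first two derivatives are $O(e^{9T}\xi)$ at $\theta_i+z$. Replacing $G_0$ by $G$ thus changes $g$ and $\mathcal Ag$ by at most $1/n$. By the truncation bound of Step 1, it changes $K$ by at most $3/n$. Hence (9) also holds for $G$, with the same $I$.

Suppose $i\notin I$. Then $\lambda:=\ell_G(\theta_i)\ge T/2$, and $\lambda/4\le K_G(\theta_i)\le\lambda$ by Lemma 2(b). Lemma 2(a) and $g''\le0$ give

$$g_{G,i}(Z_i)\ge\lambda-\sqrt{2L\lambda}\ge(1-2L^{-2})K_G(\theta_i),$$

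$$\mathcal Ag_{G,i}(Z_i)\le2L+\sqrt{2L\lambda}\le CL^{-2}K_G(\theta_i).$$

Summing over all $i$ proves (6). ∎

**Proof of Theorem 1.**

*Step 1: an exact identity.* The functions $\psi_G(y)=y^2/2-\ell_G(y)$ are convex, with derivative $\mu_G$. Hence

$$\Psi(y)=\max_{G\in\mathcal G}\sum_i\psi_G(y_i)$$

is convex and $\hat\theta(y)$ is a subgradient of it. In particular $\hat\theta=\nabla\Psi$ almost everywhere.

By Lemma 2(a), and by comparison with priors dilated towards $\delta(0)$,

$$|y-\hat\theta(y)|^2\le2\sum_i\ell_{\hat G}(y_i)\le|y|^2.\tag{10}$$

This justifies the differentiations under the expectation below. It also gives $R(a\theta)\le Cn^2$ for $a\le1$, so we may assume that $n$ is large.

By (G1), the function

$$a\mapsto\sum_i\log\int e^{auY_i-a^2u^2/2}\,\hat G(du)$$

is maximal at $a=1$. Its derivative vanishes there, which reads

$$\hat\theta\cdot(Y-\hat\theta)=\sum_i\mu'_{\hat G}(Y_i).$$

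Since $S(\hat G)=Z\cdot(\hat\theta-\theta)-\sum_i\mu_{\hat G}'(Y_i)$, we obtain

$$R(\theta)=\theta\cdot\mathbb E(\theta-\hat\theta)+X(\theta),\qquad X(\theta):=\mathbb E\,S(\hat G).\tag{11}$$

The term $X$ plays the role of the excess degrees of freedom of [Tibshirani and Rosset, 2019].

Put $d(\theta)=\mathbb E\,U(\hat G)=|\theta|^2/2-\mathbb E\Psi(\theta+Z)$. Then $\nabla d(\theta)=\mathbb E(\theta-\hat\theta)$, so that

$$\int_{1/n}^1R(a\theta)\frac{da}a=d(\theta)-d(\theta/n)+\int_{1/n}^1X(a\theta)\frac{da}a.\tag{12}$$

*Step 2: $X\ge0$.* For $t>0$, let

$$\varphi_t(y)=t^{-1}\{\mathbb E\Psi(y+\sqrt t\,Z')-\Psi(y)\},$$

which is nonnegative by convexity. The function $\Psi$ lies above $x\mapsto\sum_i\psi_{\hat G(y)}(x_i)$, with equality at $x=y$. Hence

$$\liminf_{t\to0}\varphi_t(y)\ge\tfrac12\sum_i\mu'_{\hat G(y)}(y_i).$$

On the other hand,

$$\mathbb E\varphi_t(Y)=t^{-1}\mathbb E\{\Psi(\theta+\sqrt{1+t}\,Z)-\Psi(\theta+Z)\}\longrightarrow\tfrac12\mathbb E[Z\cdot\hat\theta].$$

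Fatou's lemma gives $X(\theta)\ge0$.

*Step 3: proof of (i).* As $U(\hat G)=\min_GU(G)$, we have $d\le D$. On the event of Proposition 1,

$$U(\hat G)\ge(1-CL^{-2})D(\theta)-CL^{32},\qquad S(\hat G)\le CL^{-2}U(\hat G)+CL^{32}.$$

By (10) and Lemma 2(a), $|U(\hat G)|$ and $|S(\hat G)|$ are always at most $C(|\theta|^2+|Z|^2)$. The complementary event thus contributes $O(n^{-3})$ to their means. Therefore

$$(1-CL^{-2})D(\theta)-CL^{32}\le d(\theta)\le D(\theta),\qquad0\le X(\theta)\le CL^{-2}D(\theta)+CL^{32}.\tag{13}$$

These bounds hold with the same $n$ for every $a\theta$, $a\le1$. Insert them in (12). By (2), $D(a\theta)\le D(\theta)$ and $D(\theta/n)\le1/2$, and (i) follows.

*Step 4: proof of (ii).* Let $\theta^0$ be the subvector of coordinates with $|\theta_i|\le1$, and let $k_1$ be the number of other coordinates. Lemma 2(d) gives $|\theta^0|^2+k_1\le CD(\theta)$.

The small coordinates contribute at most $\frac12|\theta^0|^2+\frac12R(\theta)$ to the first term of (11). A large coordinate contributes $\mathbb E[\theta_i\ell'_{\hat G}(Y_i)]$, and Lemma 2(a),(c) gives

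$$\theta_i\ell_{\hat G}'(Y_i)=(Y_i-Z_i)\ell'_{\hat G}(Y_i)\le3\ell_{\hat G}(Y_i)+Z_i^2/2=3g_{\hat G,i}(Z_i)+2Z_i^2 .$$

Moreover,

$$\sum_{|\theta_i|>1}g_{\hat G,i}(Z_i)\le U(\hat G)-\min_G\sum_{|\theta_i|\le1}g_{G,i}(Z_i).$$

The right side has mean $d(\theta)-d(\theta^0)$. By (13), applied to $\theta$ and to $\theta^0$, this is at most $D(\theta)+CL^{32}$. So (11) gives $R(\theta)\le\frac12R(\theta)+CD(\theta)+CL^{32}$. ∎

## 5 Maxisets of the fitted rules

### 5.1 General families

Membership of a maxiset constrains the risk at all noise levels at once. The integrated lower bound of Theorem 1 is therefore enough to identify it.

**Theorem 2.** *Let $s>0$, $m\in\{0,1\}$, and let $\mathcal G\subset\mathcal M$ be regular. Then*

$$MS(\mathcal G)=B\cap\Big\{f:\ \sup_{0<\epsilon\le1/e}b_\epsilon^{-1}\sum_jD_{\mathcal G}(\beta_j/\epsilon)<\infty\Big\}.$$

*In particular, among regular subfamilies of $\mathcal M$, enlarging the family never reduces the maxiset.*

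**Proof of Theorem 2.** Constants may depend on $f$ and $s$. We have

$$\mathbb E\|\hat f^{\mathcal G}_\epsilon-f\|_2^2=\epsilon^2\sum_{j<j_\epsilon}R(\beta_j/\epsilon)+\sum_{j\ge j_\epsilon}|\beta_j|^2.\tag{14}$$

Theorem 1 applies at every level $j<j_\epsilon$ with $n=(1+\|f\|_2)\epsilon^{-2}$. There are $O(\log n)$ such levels, and every power of $\log n$ is $O(b_\epsilon)$. The inclusion $\supset$ follows from Theorem 1(ii) and (4).

Conversely, let $f\in MS(\mathcal G)$. By (14) and (4), $f\in B$. We claim that for all $\eta\ge\epsilon$,

$$\sum_{j<j_\epsilon}R(\beta_j/\eta)\le Cb_\eta+C\log^{33}n.\tag{15}$$

Suppose $\eta\le1/e$. The levels $j<j_\eta$ contribute at most $Cb_\eta$, by (14) at noise level $\eta$. For the remaining levels, Theorem 1(ii) and (2) give

$$R(\beta_j/\eta)\le C|\beta_j|^2/\eta^2+C\log^{32}n,$$

and we use (4). If $\eta>1/e$, we use this last bound at every level. This proves (15).

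Integrate (15) against $d\eta/\eta$ over $[\epsilon,n\epsilon]$. By Theorem 1(i) and (3),

$$\Big(1-\frac C{\log n}\Big)\sum_{j<j_\epsilon}D(\beta_j/\epsilon)\le Cb_\epsilon+C\log^{34}n .$$

The levels $j\ge j_\epsilon$ contribute $O(b_\epsilon)$ by (2) and (4). This gives the required bound for small $\epsilon$. For $\epsilon$ bounded away from zero, it follows from (2). ∎

### 5.2 Gaussian and heavy-tailed slabs

**Theorem 3.** *Let $s>0$ and $m\in\{0,1\}$. For $0\le\alpha\le2$,*

$$MS(\mathcal G_\alpha)=B\cap V_\alpha .$$

*Moreover $MS(\mathcal M)=B\cap V_0$, and this space contains $MS(\mathcal G)$ for every regular $\mathcal G\subset\mathcal M$.*

Thus one slab with polynomial tails has the same maxiset as the nonparametric fit over all normal scale mixtures. The theorem follows from an evaluation of the Kullback–Leibler distance.

**Proposition 2.** *Uniformly in $N$ and $\theta$, we have $D_{\mathcal G_\alpha}(\theta)\asymp\mathcal C_\alpha(\theta)$ for each $0\le\alpha\le2$, and $D_{\mathcal M}(\theta)\asymp\mathcal C_0(\theta)$.*

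**Proof of Proposition 2.**

*Upper bounds.* The choice $k=0$ in $\mathcal C_\alpha$ is covered by (2). For $k\ge1$, take the prior $G$ with weight $\pi=k/(2N)$ and scale $\tau$. Keeping only the spike, or only the part of the slab on $[x-1,x+1]$, gives

$$\ell_G(x)\le\frac{x^2}2+\frac kN,\qquad\ell_G(x)\le\log\frac{2N}k+\log\tau-\log\gamma\Big(\frac{1+|x|}\tau\Big).$$

Use the second bound for the $k$ largest coordinates and the first for the others. Take $\tau=M_{\alpha,k}$ if $\alpha>0$, and $\tau=1$ if $\alpha=0$. Since $K_G\le\ell_G$, we obtain $D_{\mathcal G_\alpha}\le C\,\mathcal C_\alpha$. Also $D_{\mathcal M}\le D_{\mathcal G_0}$.

*Lower bounds.* We may assume $\theta\ne0$. Let $G\in\mathcal M$, $\mathcal K=\mathcal K(G)>0$ and $\Lambda=1+\log_+(N/\mathcal K)$. We first show that

$$\sum_i\min(\theta_i^2,\Lambda)\le C\mathcal K.\tag{16}$$

Let $c$ be the constant of Lemma 2(d). If $\mathcal K/N\ge c$, then $\Lambda$ is bounded and that lemma gives (16).

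Otherwise, some coordinate has $K_G(\theta_i)\le\mathcal K/N<c$, and hence $|\theta_i|\le1$. Let $P=\mathcal N(\theta_i,1)$ and $P'=G*\mathcal N(0,1)$. The Kullback–Leibler divergence dominates the squared Hellinger distance, so $P'(E)\le2P(E)+2\mathcal K/N$ for every event $E$. Take $E=[x-1,x]$ with $x\ge2$. By the monotonicity of $F_G$,

$$F_G(x)\le C\big(e^{-(x-2)^2/2}+\mathcal K/N\big).$$

Since $\ell_G\ge0$, this gives $1+\ell_G(x)\ge c\min(x^2,\Lambda)$ for $|x|\ge1$. Now Lemma 2(d) yields (16).

We also note that, for every $k\ge1$,

$$k\log(eN/k)\le k\Lambda+k\log(\mathcal K/k)\le k\Lambda+\mathcal K.\tag{17}$$

Choose $k=\#\{i:\theta_i^2>\Lambda\}$. By (16) and (17), the first two terms in $\mathcal C_0$ are at most $C\mathcal K$. So is the third, $\sum_{i\le k}\log(1+\theta_{(i)})$, by Lemma 2(c),(d). Hence

$$\mathcal C_0\le CD_{\mathcal M}\le CD_{\mathcal G_0}.$$

Finally, let $G\in\mathcal G_\alpha$ with $\alpha>0$ and scale $\tau$, and put $\sigma=1+\tau$. For $|x|\ge1$,

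$$F_G(x)\le\max(e^{-x^2/2},C/\sigma),\qquad F_G(x)\le e^{-x^2/8}+G(|u|>|x|/2)\le Ce^{-c|x/\sigma|^\alpha}.$$

With Lemma 2(d) and (16), these bounds give

$$\sum_i\min(\theta_i^2,\Lambda+\log\sigma)\le C\mathcal K,\qquad\sum_{|\theta_i|\ge1}\Big(\frac{1+|\theta_i|}\sigma\Big)^\alpha\le C\mathcal K .$$

Choose $k=\#\{i:\theta_i^2>\Lambda+\log\sigma\}$. The first two terms in $\mathcal C_\alpha$ are bounded as before, and

$$k\log M_{\alpha,k}\le k\log\sigma+\alpha^{-1}k(M_{\alpha,k}/\sigma)^\alpha\le C\mathcal K .$$

Taking the infimum over $G$ finishes the proof. ∎

**Proof of Theorem 3.** Combine Proposition 2 with Theorem 2. ∎

## 6 Comparison of the slabs

**Theorem 4.** *Let $s>0$.*

*(i) Let $m\in\{0,1\}$ and $0\le\alpha'<\alpha\le2$. Then $MS(\mathcal G_\alpha)\subset MS(\mathcal G_{\alpha'})$, with equality if and only if $\alpha<2/(1+2s)$.*

*(ii) For $m=1$, we have $B\cap W_r\subsetneq MS(\mathcal G_2)$.*

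At the thresholding rate we therefore have the chain

$$\underbrace{B\cap W_r}_{\text{hand-tuned rules}}\subsetneq\underbrace{MS(\mathcal G_2)}_{\text{fitted Gaussian}}\subsetneq\underbrace{MS(\mathcal G_1)}_{\text{fitted Laplace}}\subset\underbrace{MS(\mathcal G_0)}_{\text{fitted polynomial tails}}=MS(\mathcal M).$$

The third inclusion is strict exactly when $s\ge1/2$. The first reflects the gain from pooling coefficients, which is known for block thresholding [Autin, 2008].

**Proof of Theorem 4.** The inclusion in (i) follows from Theorem 3.

*Equality when $\alpha<r$.* It suffices to show that $V_0\subset V_\alpha$. Let $f\in V_0$. Since $\mathcal C_0(\theta)\ge\#\{i:|\theta_i|>1\}$, inequality (3) gives

$$\#\{(j,k):|\beta_{jk}|>x\epsilon\}\le Cx^{-r}b_\epsilon\qquad(x\ge1).$$

As $\alpha<r$, it follows that $\sum_{|\beta_{jk}|>\epsilon}|\beta_{jk}/\epsilon|^\alpha\le Cb_\epsilon$.

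For any $\theta$ and $k$,

$$k\log M_{\alpha,k}\le Ck+C\sum_{|\theta_i|>1}|\theta_i|^\alpha.$$

Hence $\mathcal C_\alpha(\theta)\le C\,\mathcal C_0(\theta)+C\sum_{|\theta_i|>1}|\theta_i|^\alpha$, and $f\in V_\alpha$.

*Strictness when $\alpha\ge r$.* We may assume $\alpha'>0$. Fix an integer $q$, and let $N$ be large in terms of $q$. Let $\theta^{q}\in\mathbb R^N$ have

$$n_l=\big\lfloor(1-2^{-\alpha})N2^{-l\alpha}/l\big\rfloor$$

entries equal to $2^l$, for $1\le l\le q$, and zeros elsewhere.

We first claim that

$$\mathcal C_\alpha(\theta^q)/N\longrightarrow\infty\qquad(q\to\infty).\tag{18}$$

Suppose the ratio is at most $H$ along a subsequence, and let $k$ be a minimizer. The series $\sum_l2^{l(2-\alpha)}/l$ diverges. So there is $l_0$, depending only on $H$ and $\alpha$, with $\sum_{l\le l_0}n_l4^l>HN$. The $k$ retained entries must then include all those larger than $2^{l_0}$. Consequently $k\ge n_{l_0+1}\ge c_HN$ and

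$$M_{\alpha,k}^\alpha\ge c\sum_{l_0<l\le q}1/l\longrightarrow\infty.$$

This contradicts $k\log M_{\alpha,k}\le HN$, and proves (18).

Next, with $C$ independent of $q$ and $N$,

$$\frac{\mathcal C_{\alpha'}(\theta^q/x)}N\le\begin{cases}C\log(e/x),&x\le1,\\ \min(Cx^{-r},\,4^qx^{-2}),&x\ge1.\end{cases}\tag{19}$$

The first line follows from the second bound in (5), because $\alpha'<\alpha$ implies $M_{\alpha',N}(\theta^q)\le C$. The bound $4^qx^{-2}$ corresponds to $k=0$. For the bound $Cx^{-r}$, use the first inequality in (5). Here $k_1\le CNx^{-\alpha}/\log(ex)$, so $k_1\log(eN/k_1)\le CNx^{-\alpha}$. Also

$$\sum_{2^l\le x}n_l(2^l/x)^2+\sum_{2^l>x}n_l(2^l/x)^{\alpha'}\le CNx^{-r}+CNx^{-\alpha}.$$

Now choose levels $j(1)<j(2)<\cdots$. For each $q$, put $N=2^{j(q)}$ and define $\epsilon_q$ by $b_{\epsilon_q}=N$. Let $f$ have $\beta_{j(q)}=\epsilon_q\theta^q$, and let all its other levels vanish. Put

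$$\omega_q(\epsilon)=\mathcal C_{\alpha'}(\beta_{j(q)}/\epsilon)/b_\epsilon,\qquad x=\epsilon/\epsilon_q.$$

By (19), $\omega_q(\epsilon)\le Cx^r\log(e/x)$ for $x\le1$. For $x\ge1$ and $\epsilon\le1/e$,

$$\omega_q(\epsilon)\le\min(C,4^qx^{r-2})\,\frac{\log(1/\epsilon_q)}{\log(1/\epsilon)} ,$$

and the last ratio is at most $1+\log x$. So there is $\Gamma_q$, not depending on $j(q)$, such that $\omega_q\le2^{-q}$ outside the window $[\epsilon_q/\Gamma_q,\Gamma_q\epsilon_q]$.

Take each $j(q)$ so large that the following hold:

- the windows are disjoint;
- the ratio of logarithms is at most 2 on the $q$-th window;
- $|\beta_{j(q)}|^2\le N^{-2s/(1+2s)}$.

The last requirement can be met because $|\beta_{j(q)}|^2\le4^q\epsilon_q^2N=4^qN^{-2s+o(1)}$. Then $\sup_\epsilon\sum_q\omega_q(\epsilon)<\infty$, so $f\in B\cap V_{\alpha'}$. By (18), applied at the noise levels $\epsilon_q$, we have $f\notin V_\alpha$.

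*Proof of (ii).* At each level $j<j_\epsilon$, retain the coefficients whose square exceeds $\epsilon^2\log(1/\epsilon)$. At these levels $\log(eN_jM_{2,k})\le C\log(1/\epsilon)$, with $C$ depending on a bound for $\|f\|_2$. Hence, for either value of $m$,

$$\epsilon^2\sum_{j<j_\epsilon}\mathcal C_2(\beta_j/\epsilon)\le C\sum_{j,k}\min\big(\beta_{jk}^2,\epsilon^2\log(1/\epsilon)\big).\tag{20}$$

For $m=1$, this and (4) give $B\cap W_r\subset B\cap V_2$.

For strictness, take $\beta_{jk}=j^s2^{-j/r}$ for all $j\ge1$ and all $k$, and zero at the other levels. This function is in $B$. It is not in $W_r$, because $\lambda=j^s2^{-j/r}$ gives $\lambda^r2^j=j^{sr}\to\infty$.

Define $J$ by $2^J=b_\epsilon$. Since $sr=1-r/2$, we have

$$\beta_{jk}/\epsilon\le C(j/J)^s2^{(J-j)/r}.$$

In $\mathcal C_2$, retain every coefficient for $j\le J$ and none for $j>J$. This gives

$$\sum_j\mathcal C_2(\beta_j/\epsilon)\le C\sum_{j\le J}2^j(1+J-j)+C2^J\sum_{j>J}(j/J)^{2s}2^{-2s(j-J)}\le Cb_\epsilon .$$

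So $f\in B\cap V_2=MS(\mathcal G_2)$. ∎

## 7 Appendix: maximal risks over Besov balls

The differences between slabs also appear on classical smoothness classes. In this appendix $m=0$.

**Theorem 5.** *Let $0\le\alpha\le2$, $Q>0$, $0<p\le\infty$ and $s>0$, with $s-(1/p-1/2)_+\ge s/(1+2s)$. As $\epsilon\to0$,*

$$\sup_{f\in B^s_{p,\infty}(Q)}\mathbb E\|\hat f_\epsilon^{\mathcal G_\alpha}-f\|_2^2\asymp\begin{cases}\epsilon^{4s/(1+2s)},&p\ge\alpha,\\[2pt] \big(\epsilon\sqrt{\log(1/\epsilon)}\big)^{4s/(1+2s)},&p<\alpha.\end{cases}$$

In this range, the fitted Gaussian slab is rate minimax exactly for $p\ge2$, and the fitted Laplace slab exactly for $p\ge1$. By contrast, the fixed-scale Laplace rule of [Johnstone and Silverman, 2005] attains the minimax rate for $p<1$ as well.

**Proof.** The assumption on $s$ implies $p>r$. It also makes the last sum in (14) of order at most $\epsilon^{2-r}$, uniformly over the ball. By Theorem 1(ii) and Proposition 2, the upper bounds reduce to bounds on $\sum_{j<j_\epsilon}\mathcal C_\alpha(\beta_j/\epsilon)$.

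*The case $p\ge\alpha$.* For the upper bound we may assume $p\le2$, by embedding. Define $J$ by $2^J=(Q/\epsilon)^r$, and put $\eta_j=2^{(J-j)/r}$. The mean of $|\beta_{jk}/\epsilon|^p$ over $k$ is at most $\eta_j^p$. By (5) and $\mathcal C_\alpha\le\mathcal C_p$,

$$\sum_j\mathcal C_\alpha(\beta_j/\epsilon)\le C\sum_{j\le J}2^j\log(e\eta_j)+C\sum_{j>J}2^j\eta_j^p\log(e/\eta_j)\le C2^J,$$

since $p>r$. The matching lower bound is the minimax bound of [Donoho and Johnstone, 1998].

*The case $p<\alpha$.* On the ball,

$$\sum_{j,k}\min(\beta_{jk}^2,\lambda^2)\le\sum_j\min\big(N_j\lambda^2,\ Q^p\lambda^{2-p}2^{-j(p/r-1)}\big)\le C\lambda^{2-r}.$$

The upper bound then follows from (20).

For the lower bound, put $\Lambda=\log(1/\epsilon)$. Let $N=2^j$ be the largest power of 2 with $2^{1/p}N^{1/r}\epsilon\sqrt\Lambda\le Q$. For small $\epsilon$ we have $j<j_\epsilon$. Set

$$\theta=\sqrt\Lambda\,(N^{1/p},1,\dots,1)\in\mathbb R^N.$$

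For $0<a\le1$, the function whose only nonzero level is $\beta_j=\epsilon a\theta$ lies in the ball.

In $\mathcal C_\alpha(\theta)$, a choice $k\le N/2$ costs at least $N\Lambda/2$. A choice $k>N/2$ costs at least $\frac N2(1/p-1/\alpha)\log N$. Thus $\mathcal C_\alpha(\theta)\ge cN\Lambda$. Theorem 1(i) and Proposition 2, with $n=\epsilon^{-2}$, give

$$\int_{1/n}^1R(a\theta)\frac{da}a\ge c_1N\Lambda$$

for small $\epsilon$.

The choice $k=1$ shows that $\mathcal C_\alpha(a\theta)\le a^2N\Lambda+C\log n$. By Theorem 1(ii), there is therefore a constant $a_0>0$ such that $[1/n,a_0]$ contributes at most $c_1N\Lambda/2$ to the integral, for small $\epsilon$. Hence $R(a\theta)\ge cN\Lambda$ for some $a\in[a_0,1]$. Since $\epsilon^2N\Lambda\asymp(\epsilon^2\Lambda)^{2s/(1+2s)}$, the proof is complete. ∎
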